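# A Sharp Elbow Suffices: Lloyd-Type Methods for *k*-Means Above the Noise Floor

Claude

*Autonomous unpublished manuscript*

Let $\Delta_j^2$ be the optimal $j$-means cost of $n$ points in $\mathbb R^d$. Ostrovsky, Rabani, Schulman and Swamy showed that $k$-means is easy when $\Delta_k^2$ is a small fraction of $\Delta_{k-1}^2$. High-dimensional noise can defeat this test while leaving the clusters intact, because it adds nearly the same large amount to both costs. We show that a bend in the cost curve is enough, whatever its height. Suppose the $k$th center saves a large constant times as much as the next $O(k\log n)$ centers save together. Then a Lloyd-type method, started from arbitrary centers, recovers every optimal cluster up to a small fraction of its points, in time nearly linear in $nd$. The condition is nearly tight: under the exponential time hypothesis, $k\log n$ cannot be replaced by $k/\log^{1+\delta}n$. The algorithm also covers the spectral separation condition of Awasthi and Sheffet, and lowers the separation it requires by a factor of up to $\sqrt k$. Its main ingredient is a procedure that locates a missed cluster even when no data point lies near that cluster's center.

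Additional Key Words and Phrases: Clustering, elbow criterion, local search, randomized algorithms

## 1. INTRODUCTION

*Overview.* A common way to decide whether data has $k$ clusters is to plot the $j$-means cost against $j$ and look for an elbow: a steep drop at $k$, followed by a flat stretch. Ostrovsky et al. [2012] turned this practice into an algorithmic hypothesis. They called a data set *$\epsilon$-separated* if $\Delta_k^2\le\epsilon^2\Delta_{k-1}^2$, and showed that careful seeding followed by one Lloyd-type step then gives a near-optimal clustering. They also suspected that the condition was too strong. Their main open question asks for a weaker one, under which the seeds need not be near an optimal solution and Lloyd's method still gets there in few rounds.

Their condition asks the curve to fall almost to zero, which is much more than asking it to flatten. The difference matters in high dimension. Noise spread over many directions creates a floor under the curve that no moderate number of centers can remove. As the floor rises, $\Delta_k^2/\Delta_{k-1}^2$ tends to 1, and every data point can be farther from its own center than the centers are from each other. A multiplicative cost guarantee then says nothing about the clusters. The elbow, however, is still there.

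We determine, up to logarithmic factors, how sharp an elbow must be for the optimal clustering to be found efficiently.

(a) Let $L=\lceil k\log_2 8n\rceil$. We say that the data has an *$\epsilon$-elbow* at $k$ if
$$\Delta_k^2-\Delta_{k+L}^2\ \le\ \epsilon^2\,(\Delta_{k-1}^2-\Delta_k^2).$$
Replacing $k+L$ by $n$ gives back $\epsilon$-separation, up to a slight change in $\epsilon$. An elbow makes the optimal clustering essentially unique. It also survives perturbations whose total energy far exceeds $\Delta_{k-1}^2$ (Theorem 5.1).

(b) For a small absolute constant $\epsilon$, we give a Lloyd-type method that recovers *each* optimal cluster up to an $O(\epsilon^2)$ fraction of its size (Theorem 4.5). The cost of its output is at most
$$\Delta_k^2+O(\epsilon^2)\,(\Delta_k^2-\Delta_{k^2}^2),$$
so the error does not grow with the floor. From any seeds of cost at most $\rho\Delta_k^2$, it takes $O(k\log\rho n)$ rounds of $\tilde O(ndk^2)$ time each. The analysis uses only a geometric consequence of the elbow, which also follows from the spectral condition of Awasthi and Sheffet [2012].

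(c) Compare the drop at $k$ with the *average* drop over the next $t$ centers. Our method succeeds if the ratio is at least a large constant times $k\log n$ for some $t\le L$. Under the randomized exponential time hypothesis, no polynomial-time algorithm succeeds if we are only promised a ratio of $k/\log^{1+\delta}n$, even for all $t$ at once (Theorem 5.2).

Each round of our method relocates one center and then takes a Lloyd step. Thus we answer the question of Ostrovsky et al. for a variant of Lloyd's method, and not for the unmodified iteration. For arbitrary seeds some modification is necessary, since two centers placed in one tight, remote cluster can stay there forever.

*Literature and Problem Formulation.* The input is a multiset $X$ of $n$ points in $\mathbb R^d$. The cost of a set $\hat C$ of centers is $\mathrm{cost}(\hat C)=\sum_{x\in X}\mathrm{dist}(x,\hat C)^2$, and $\Delta_j^2=\Delta_j^2(X)$ is the least cost of $j$ centers. A Lloyd step moves each center to the centroid of its Voronoi set, if that set is nonempty.

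One line of work weakens the ratio in the separation condition. Awasthi et al. [2010] give an approximation scheme when $\Delta_{k-1}^2/\Delta_k^2$ exceeds any fixed constant greater than 1, and Cohen-Addad and Schwiegelshohn [2017] obtain one by local search. Anand et al. [2026] get a factor close to 2 when the ratio is $1+\Omega(1/\log n)$. Under our condition the ratio can be $1+O(\log n/n)$. Bhattacharyya et al. [2020] observed that the ratio test can miss the right $k$ on well-separated Gaussian mixtures. Rules for choosing $k$ from successive differences of the curve are classical [Krzanowski and Lai 1988], but they do not address how to find the clustering.

A second line, begun by Kumar and Kannan [2010], measures noise in the spectral norm. Let $Z$ be the matrix whose rows are the offsets of the points from their target centers $c_i$, and let $n_i$ be the cluster sizes. Awasthi and Sheffet [2012] recover the target when
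$$\|c_i-c_j\|\ge \epsilon^{-1}\big(n_i^{-1/2}+n_j^{-1/2}\big)\min\{\sqrt k\,\|Z\|,\ \|Z\|_F\}.$$
Corollary 4.6 replaces $\|Z\|$ by the largest spectral norm of a *single* cluster. For equal clusters of variance at most $\sigma^2$ in every direction, this lowers the separation from order $k\sigma$ to order $\sqrt k\,\sigma$.

For mixtures of bounded covariance, that optimal order was reached by Diakonikolas et al. [2022], and refined to $\sqrt k(\sigma_i+\sigma_j)$ by Diakonikolas et al. [2023]. Those algorithms tolerate outliers, which we do not treat, but their hypotheses do not include all $\epsilon$-separated data. The sum of squared per-cluster spectral norms, which we use below, appears in the work of Li et al. [2020] on a semidefinite relaxation. They need a margin at every point, and we need none.

Relocating centers to data points is the idea behind J-means [Hansen and Mladenović 2001] and the local search of Lattanzi and Sohler [2019]. Our pairing of centers in Lemma 3.4 is that of Arya et al. [2004] and Kanungo et al. [2004]. In our setting the new center must first be denoised, and Lloyd steps cannot be relied on for this: under heavy noise almost every partition can be a fixed point [Lederman et al. 2026].

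Our denoising procedure draws on spectral projection [Vempala and Wang 2004], on alternating projection with removal of points [Kannan et al. 2008], and on Brubaker's [2009] idea of halving the dimension between removals. Brubaker removes distant outliers. We remove the points *near* a current center, inside an expanded Voronoi region. The hardness proof uses the embedding of vertex cover due to Awasthi et al. [2015].

## 2. PRELIMINARIES

We assume $k\ge2$ and $\Delta_k^2>0$, since otherwise the problem is trivial. Write $\mathrm{ctr}(S)$ for the centroid of $S$ and $S\ominus S'$ for symmetric difference. For a matrix $A$, the spectral norm is $\|A\|$ and the $q$th singular value is $\sigma_q(A)$.

Given a clustering $X_1,\dots,X_k$, put $c_i=\mathrm{ctr}(X_i)$, $n_i=|X_i|$ and $D_i=\min_{j\ne i}\|c_i-c_j\|$. For $x\in X_i$ let $z_x=x-c_i$. The cost of $X_i$ is $W_i=\sum_{x\in X_i}\|z_x\|^2$, and $W=\sum_iW_i$. Define
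$$\lambda_i=\max_{\|v\|=1}\sum_{x\in X_i}\langle z_x,v\rangle^2,\qquad \mathrm{gain}(S)=|S|\,\|\mathrm{ctr}(S)-c_i\|^2\quad\text{for } S\subseteq X_i,$$
with $\mathrm{gain}(\emptyset)=0$. The following facts come from expanding squares and from the Cauchy–Schwarz inequality.

**LEMMA 2.1.** *Let $S\subseteq X_i$.*

*(i) Serving $S$ from its own centroid instead of $c_i$ lowers its cost by exactly $\mathrm{gain}(S)$. Serving $X_i$ from a point $y$ costs $W_i+n_i\|y-c_i\|^2$.*

*(ii) $\mathrm{gain}(S)\le\lambda_i$. If $w$ is a unit vector and $\langle z_x,w\rangle\ge a\ge0$ for all $x\in S$, then $\mathrm{gain}(S)\ge|S|a^2$.*

*(iii) If $P$ is an orthogonal projection of rank at most $q$, then $\sum_{x\in X_i}\|Pz_x\|^2\le q\lambda_i$.*

Our algorithm needs only the following property, and the clustering in it need not be optimal.

*Definition 2.2.* A clustering is *$\epsilon$-resolved* if there is a number $G$ such that

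- (R1) $\sum_i\lambda_i\le G$;
- (R2) for each $i$, any $k$ disjoint subsets of $X_i$ have total gain at most $G$;
- (R3) $G\le\epsilon^2n_iD_i^2$ for each $i$.

Since $\|z_x\|^2=\mathrm{gain}(\{x\})\le G$, we have $0<W\le nG$.

**LEMMA 2.3.** *Suppose that for some $t\ge1$,*
$$\lceil L/t\rceil\,(\Delta_k^2-\Delta_{k+t}^2)\le\epsilon^2(\Delta_{k-1}^2-\Delta_k^2).\tag{1}$$
*Then every optimal $k$-clustering is $3\epsilon$-resolved. In particular, this holds if $X$ has an $\epsilon$-elbow at $k$.*

PROOF. Take $t$ disjoint sets, each inside an optimal cluster, and give each its own center. By Lemma 2.1(i), their total gain is at most $\Delta_k^2-\Delta_{k+t}^2$. Hence any $L$ such sets have total gain at most the left side of (1). Let $G$ be 8 times that left side. Then (R2) holds.

Serving $X_i$ from the nearest other center shows that
$$\Delta_{k-1}^2-\Delta_k^2\le n_iD_i^2.\tag{2}$$
This gives (R3) with $3\epsilon$ in place of $\epsilon$.

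For (R1), let $v$ attain $\lambda_i$, and put $\zeta_x=\langle z_x,v\rangle$ for $x\in X_i$. The points with $\zeta_x^2\le\lambda_i/2n$ contribute at most $\lambda_i/2$ to $\sum\zeta_x^2$. The others have $\sqrt{\lambda_i/2n}<|\zeta_x|\le\sqrt{\lambda_i}$. Divide them into at most $\log_28n$ sets, on each of which $\zeta_x$ has one sign and varies by a factor of at most 2. By Lemma 2.1(ii), each such set $S$ has gain at least $\frac14\sum_{x\in S}\zeta_x^2$. Doing this in every cluster gives at most $L$ disjoint sets of total gain at least $\frac18\sum_i\lambda_i$. □

Throughout Sections 3 and 4 we fix an $\epsilon$-resolved clustering with $\epsilon\le10^{-5}$, together with its parameter $G$. The algorithm knows neither. Our constants are chosen for ease of checking.

## 3. MOVING ONE CENTER

We first show that any $k$ centers either lie close to $c_1,\dots,c_k$ or can be improved by moving one of them. Section 4 explains how to find the move.

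Let $\hat C=(\hat c_1,\dots,\hat c_k)$ be arbitrary centers, with Voronoi sets $Y_1,\dots,Y_k$ and ties broken arbitrarily. Let $\hat c_{\pi(i)}$ be a center nearest to $c_i$, and put
$$d_i=\|c_i-\hat c_{\pi(i)}\|,\qquad s_i=n_id_i^2,\qquad \Lambda=10^8 .$$
Call cluster $i$ *settled* if $s_i\le\Lambda G$, and *displaced* otherwise. By (R3), a settled cluster has $d_i\le D_i/10$. Let $U$ be the set of displaced clusters, and let $\Phi=\sum_{i\in U}s_i$.

A cluster may be scattered over many Voronoi sets. To measure how much this saves, define for $x\in X_i$
$$e(x)=\|x-\hat c_{\pi(i)}\|^2-\mathrm{dist}(x,\hat C)^2\ \ge0 .$$
By Lemma 2.1(i),
$$\sum_{x\in X_i}\mathrm{dist}(x,\hat C)^2=W_i+s_i-\sum_{x\in X_i}e(x).\tag{3}$$
Property (R2) will bound the sum of $e$ over a cluster, and (R1) will bound its sum over a Voronoi set.

**LEMMA 3.1.** *Let $y\in\mathbb R^d$.*

*(i) At most one settled cluster $i$ has $\|c_i-y\|<4d_i$.*

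*(ii) Let $i$ be any cluster and let $\tau\ge0$ satisfy $\ell:=\|c_i-y\|>d_i+\tau$. If every $x\in S\subseteq X_i$ has $\|x-y\|^2\le\|x-\hat c_{\pi(i)}\|^2+\tau^2$, then $\mathrm{gain}(S)\ge|S|(\ell-d_i-\tau)^2/4$.*

PROOF. Two such settled clusters would have $\|c_i-c_{i'}\|<0.4(D_i+D_{i'})$, which is impossible.

For (ii), expanding the squares gives
$$2\langle z_x,\,y-\hat c_{\pi(i)}\rangle\ \ge\ \ell^2-d_i^2-\tau^2\ \ge\ (\ell+d_i)(\ell-d_i-\tau).$$
Since $0<\|y-\hat c_{\pi(i)}\|\le\ell+d_i$, Lemma 2.1(ii) applies with $a=(\ell-d_i-\tau)/2$. □

**LEMMA 3.2.** *Every displaced cluster has $\sum_{x\in X_i}e(x)\le3\cdot10^{-4}s_i$. Moreover,*
$$W-kG\ \le\ \mathrm{cost}(\hat C)\ \le\ W+k\Lambda G+\Phi .$$

PROOF. Fix any cluster $i$. Suppose $X_i\cap Y_j$ has $m_j$ points and its centroid is at distance $v_j$ from $c_i$. By (R2), $\sum_jm_jv_j^2\le G$. Put $\ell_j=\|c_i-\hat c_j\|\ge d_i$. Expanding the squares,
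$$\sum_{x\in X_i}\mathrm{dist}(x,\hat C)^2\ \ge\ W_i+\sum_jm_j(\ell_j^2-2\ell_jv_j).$$
Since $\ell_j^2-2\ell_jv_j\ge-v_j^2$, the right side is at least $W_i-G$. This gives the lower bound on the cost. The upper bound follows from (3).

We also have $\ell_j^2-2\ell_jv_j\ge d_i^2-2d_iv_j-v_j^2$, because the difference is at least $(\ell_j-d_i-v_j)^2$. By Cauchy–Schwarz, $\sum_jm_jv_j\le\sqrt{n_iG}$. Comparing with (3) gives $\sum_{x\in X_i}e(x)\le2\sqrt{Gs_i}+G$, which is at most $3\cdot10^{-4}s_i$ when $s_i>\Lambda G$. □

**LEMMA 3.3.** *Let $E_j=\sum_{x\in Y_j}e(x)$. If $J$ is a set of at most $|U|$ indices, then $\sum_{j\in J}E_j\le14\cdot10^{-4}\Phi$.*

PROOF. By Lemma 3.2, the displaced clusters contribute at most $3\cdot10^{-4}\Phi$ in all.

Fix $j$ and a settled cluster $i$, and let $m=|X_i\cap Y_j|$ and $\ell=\|c_i-\hat c_j\|\ge d_i$. On $X_i\cap Y_j$ we have $e(x)=d_i^2-\ell^2+2\langle z_x,\hat c_j-\hat c_{\pi(i)}\rangle$. Since $\mathrm{gain}(X_i\cap Y_j)\le\lambda_i$,
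$$\sum_{x\in X_i\cap Y_j}e(x)\ \le\ (\ell+d_i)\big(2\sqrt{m\lambda_i}-m(\ell-d_i)\big).$$

If $\ell\ge4d_i$, then $\ell+d_i\le\frac53(\ell-d_i)$. Applying $2a\sqrt{\lambda_i}-a^2\le\lambda_i$ with $a=\sqrt m\,(\ell-d_i)$ bounds the sum by $\frac53\lambda_i$.

If $\ell<4d_i$, the sum is at most $10\sqrt{s_i\lambda_i}\le10^5G$. By Lemma 3.1(i), this case occurs for at most one settled cluster.

So by (R1) the settled clusters contribute at most $11\cdot10^4G$ to each $E_j$. Finally, $|J|\le|U|\le\Phi/(10^8G)$. □

**LEMMA 3.4.** *If $U\neq\emptyset$, there is a displaced cluster $i$ with*
$$s_i\ge\frac{\Phi}{4k}\qquad\text{and}\qquad\lambda_i\le\frac{4Gs_i}{\Phi},\tag{4}$$
*and an index $j$, such that replacing $\hat c_j$ by any point within $d_i/2$ of $c_i$ lowers the cost by at least $s_i/2$.*

PROOF. We assign to each $i\in U$ an index $j(i)$ that is not $\pi(i')$ for any $i'\ne i$. If no other cluster shares $\pi(i)$, let $j(i)=\pi(i)$. An index with $p\ge2$ preimages under $\pi$ accounts for $p-1\ge p/2$ indices with none. So the remaining clusters can be given indices outside the image of $\pi$, using each at most twice. By Lemma 3.3, $\sum_{i\in U}E_{j(i)}\le28\cdot10^{-4}\Phi$.

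Give cluster $i\in U$ weight $s_i$. The clusters violating the first inequality of (4) weigh at most $\Phi/4$. By (R1), so do those violating the second. Those with $E_{j(i)}>s_i/10$ weigh at most $0.03\Phi$. Hence some $i\in U$ satisfies (4) and has $E_{j(i)}\le s_i/10$.

Replace $\hat c_{j(i)}$ by a point $y$ within $d_i/2$ of $c_i$. Serve all of $X_i$ from $y$. For $i'\ne i$, serve $X_{i'}\cap Y_{j(i)}$ from $\hat c_{\pi(i')}$, which is still present. Leave the other points alone. By (3) and Lemma 3.2, the cost changes by at most
$$s_i/4-s_i+3\cdot10^{-4}s_i+s_i/10\le-s_i/2. \qquad\square$$

The second inequality in (4) is what makes the move findable. If many clusters are displaced, then some cluster worth fixing has only a small share of the noise.

## 4. THE *k*-MEANS PROBLEM

The algorithm has two stages. Stage I repeatedly relocates a center, and produces a configuration in which every cluster is settled. Stage II is a single Lloyd step. We describe the ingredients separately and combine them in Section 4.3.

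The input includes $k$ seeds and a number $\rho$ such that their cost is at most $\rho\Delta_k^2$. Set $R=\lceil12k\ln\rho n\rceil$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$ and $R$.

### 4.1. Procedures Used in Stage I

*4.1.1. Probing.* A probe takes a current center $\hat c$ and a radius $r$, and looks for a cluster centered at distance about $r$ from $\hat c$.

The obvious approach is to project the data onto its top $k$ principal directions. This nearly preserves the cluster's center, but can leave too much noise in its points. Using fewer directions may lose the center, because much heavier clusters close to $\hat c$ can occupy all of them. We therefore lower the dimension gradually, discarding at each step the points that project near $\hat c$.

**P1.** Let $S_0=\{x\in X:\|x-\hat c\|^2\le\mathrm{dist}(x,\hat C)^2+(r/8)^2\}$. Let $q_0$ be the least power of 2 that is at least $k$. For $h=0,1,\dots,\log_2q_0$, put $q_h=q_0/2^h$ and perform P2–P4, stopping if no points remain.

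**P2.** Let $A_h$ be the matrix with rows $x-\hat c$, for $x\in S_h$. Find an orthogonal projection $P_h$ of rank at most $q_h$ with $\|A_h(I-P_h)\|\le2\sigma_{q_h+1}(A_h)$.

**P3.** Let $S_{h+1}=\{x\in S_h:\|P_h(x-\hat c)\|\ge r/2\}$.

**P4.** Draw $O(k\log nR)$ uniform samples $x$ from $S_{h+1}$, and output each $\hat c+P_h(x-\hat c)$ as a *candidate*.

*Running Time.* An exact singular value decomposition satisfies P2. So does subspace iteration from a Gaussian start, which takes $\tilde O(ndq_h)$ arithmetic operations for failure probability $(nR)^{-3}$ (see, e.g., Musco and Musco [2015]). A probe thus takes time $\tilde O(ndk)$ and outputs $\tilde O(k)$ candidates.

*Analysis.* Suppose $U\ne\emptyset$, so that $\Phi>\Lambda G$.

**LEMMA 4.1.** *In any probe, $\sigma_{q_0+1}(A_0)\le\sqrt G$, and for every $h$,*
$$\sigma_{q_h+1}(A_h)\le\sqrt G+\sqrt{2G+33\Phi/q_h},\qquad|S_{h+1}|\le\frac{16\,(q_hG+33\Phi)}{r^2}.$$

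PROOF. Write $A_h=M_h+N_h$, where a point $x\in X_j$ has row $c_j-\hat c$ in $M_h$ and row $z_x$ in $N_h$. By (R1), $\|N_h\|\le\sqrt G$. Since $M_0$ has rank at most $k\le q_0$, the first claim follows.

Let $\ell_j=\|c_j-\hat c\|$ and $m_j=|X_j\cap S_0|$. Call cluster $j$ *near* if $\ell_j\le r/4$, and *far* otherwise.

If $j$ is far and $\ell_j\ge4d_j$, then $\ell_j-d_j-r/8>\ell_j/4$. Lemma 3.1(ii), with $y=\hat c$ and $\tau=r/8$, gives $m_j\ell_j^2\le64\lambda_j$. If $\ell_j<4d_j$, then $m_j\ell_j^2\le16s_j$, and at most one settled cluster is of this kind. Therefore
$$\sum_{j\text{ far}}m_j\ell_j^2\ \le\ 64G+16\Lambda G+16\Phi\ \le\ 33\Phi .$$
In particular, the far clusters have at most $16\cdot33\Phi/r^2$ points in $S_0$.

A point $x\in S_{h+1}$ from a near cluster has $\|P_hz_x\|\ge r/4$. By Lemma 2.1(iii) and (R1), there are at most $16q_hG/r^2$ such points. This proves the bound on $|S_{h+1}|$.

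Each of these points has a row of length at most $r/4$ in $M_{h+1}$. Hence
$$\|M_{h+1}\|_F^2\le q_hG+33\Phi=2q_{h+1}G+33\Phi.$$
The remaining claim follows from $\sigma_{q+1}(M+N)\le\|N\|+\|M\|_F/\sqrt q$. □

**LEMMA 4.2.** *Let $i$ be a displaced cluster satisfying (4). Run the probe with $\hat c=\hat c_{\pi(i)}$ and $d_i/2<r\le d_i$. With probability at least $1-1/(nR)$, some candidate lies within $d_i/2$ of $c_i$.*

PROOF. Assume that every execution of P2 succeeds. Let $h^*$ be the last $h$ with $q_h\ge10^4\Phi/s_i$, or $h^*=0$ if there is none. Since $\Phi\ge s_i$, in both cases $q_{h^*}\le2\cdot10^4\Phi/s_i$. By Lemma 4.1 and $G<10^{-8}s_i$,
$$\sigma_{q_h+1}(A_h)\le0.06\sqrt{s_i}\qquad\text{for all }h\le h^*.$$

Let $u=c_i-\hat c$, so that $\|u\|=d_i$. We show by induction that $|X_i\cap S_h|\ge n_i/2$ for $h\le h^*+1$, and that $\|(I-P_h)u\|\le d_i/4$ for $h\le h^*$.

A point of $X_i\setminus S_0$ has $e(x)>d_i^2/256$. By Lemma 3.2, there are at most $0.08\,n_i$ such points. This starts the induction.

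Suppose the size bound holds up to some $h\le h^*$. Then $M_h(I-P_h)$ has at least $n_i/2$ rows equal to $(I-P_h)u$. So
$$\sqrt{n_i/2}\;\|(I-P_h)u\|\ \le\ \|A_h(I-P_h)\|+\|N_h\|\ \le\ 0.13\sqrt{s_i}.$$
It follows that $\|(I-P_h)u\|\le d_i/4$ and $\|P_hu\|\ge3d_i/4$.

Let $T_h=X_i\cap(S_h\setminus S_{h+1})$ be the set of points lost in this step, and let $w=P_hu/\|P_hu\|$. Each $x\in T_h$ has $\langle x-\hat c,w\rangle<d_i/2$, whereas $\langle u,w\rangle\ge3d_i/4$. Thus $\langle z_x,-w\rangle>d_i/4$, and $\mathrm{gain}(T_h)\ge|T_h|d_i^2/16$. The same holds for the earlier steps. The sets $T_0,\dots,T_h$ are disjoint, and there are at most $\lceil\log_2k\rceil+1\le k$ of them. By (R2), they contain at most $16G/d_i^2\le16n_i/\Lambda$ points *in total*. So $|X_i\cap S_{h+1}|\ge n_i/2$, completing the induction.

Write $P=P_{h^*}$. By Lemma 2.1(iii) and (4),
$$\sum_{x\in X_i}\|Pz_x\|^2\le q_{h^*}\lambda_i\le8\cdot10^4G\le8\cdot10^{-4}\,n_id_i^2 .$$
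Hence fewer than $n_i/4$ points of $X_i$ have $\|Pz_x\|>d_i/4$. At least $n_i/4$ points $x\in X_i\cap S_{h^*+1}$ therefore satisfy
$$\|\hat c+P(x-\hat c)-c_i\|\le\|(I-P)u\|+\|Pz_x\|\le d_i/2 .$$
By Lemma 4.1 and (4), $|S_{h^*+1}|\le64n_i(2kG+33\Phi)/s_i=O(kn_i)$. Each sample in P4 is thus such a point with probability $\Omega(1/k)$, and the lemma follows. □

*4.1.2. Relocation.* Starting from the seeds, perform $R$ rounds of the following steps.

**A1.** Run a probe for every $\hat c\in\hat C$ and every integer power $r$ of 2 with $\mathrm{cost}(\hat C)/(24n^2)\le r^2\le2\,\mathrm{cost}(\hat C)$.

**A2.** Among all replacements of one center by one candidate, perform the one of least cost, if it lowers the cost.

**A3.** Take a Lloyd step. (The analysis allows any number of them.)

Stage I returns the centers held at the *start* of the round in which the cost fell least.

*Running Time.* Step A1 runs $O(k\log n)$ probes and yields $\tilde O(k^2)$ candidates. Once each point's two nearest centers are known, the best center to delete for a given candidate is found in $O(nd)$ time. A round therefore takes $\tilde O(ndk^2)$ time.

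*Analysis.* A small cost alone does not certify that every cluster is settled, but a small improvement does.

**LEMMA 4.3.** *With probability at least $1-1/n$, every cluster is settled with respect to the centers returned by Stage I.*

PROOF. Let $\Psi=\mathrm{cost}(\hat C)-W+kG$. By Lemma 3.2, $0\le\Psi\le2k\Lambda G+\Phi$.

Consider a round that starts with $U\ne\emptyset$, and let $i$ be the cluster of Lemma 3.4. By (3) and Lemma 3.2, $\mathrm{cost}(\hat C)\ge s_i/2\ge d_i^2/2$. Also,
$$\mathrm{cost}(\hat C)\le nG+k\Lambda G+\Phi\le6ns_i\le6n^2d_i^2 .$$
So A1 includes the probe of Lemma 4.2. With probability at least $1-1/n$, that probe succeeds in every such round. Assume it does. Then each such round lowers the cost by at least $s_i/2$. This exceeds $\Lambda G/2$, and it is at least $\Psi/(12k)$ because $\Psi\le6ks_i$.

It now suffices to show that some round lowers the cost by at most $\Lambda G/2$. Suppose none does. A round that starts with $U=\emptyset$ has $\Psi\le2k\Lambda G$, so it too lowers the cost by at least $\Psi/(12k)$. Thus every round multiplies $\Psi$ by at most $1-1/(12k)$.

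Initially $\Psi\le\rho W+kG\le2\rho nG$. At the start of the last round, therefore, $\Psi\le4G$. Since $\Psi$ stays nonnegative, that round lowers the cost by at most $4G$, a contradiction. □

### 4.2. The Procedure Used in Stage II

Compute the Voronoi sets $Y_1,\dots,Y_k$ of the centers from Stage I, and return them together with their centroids $\bar c_1,\dots,\bar c_k$.

**LEMMA 4.4.** *Suppose $d_i\le D_i/10$ for every $i$. Then, after re-indexing,*
$$|Y_i\ominus X_i|\le13\epsilon^2n_i\quad\text{and}\quad\|\bar c_i-c_i\|\le18\epsilon^2D_i\quad\text{for all }i,$$
*and the cost of $\bar c_1,\dots,\bar c_k$ is at most $W+324\epsilon^2(W-\Delta_{k^2}^2)$.*

PROOF. The hypothesis makes $\pi$ injective, so we may take $\pi(i)=i$. For $i\ne j$, let $X_{ij}=X_i\cap Y_j$ have $m_{ij}$ points and gain $a_{ij}=m_{ij}v_{ij}^2$, where $v_{ij}=\|\mathrm{ctr}(X_{ij})-c_i\|$. Empty sets are omitted below. Lemma 3.1(ii), with $y=\hat c_j$ and $\tau=0$, gives
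$$v_{ij}\ge0.4\,\|c_i-c_j\|.\tag{5}$$

Put $b_j=\sum_{i\ne j}(a_{ij}+a_{ji})$. Lemma 2.1(ii) and (R1) bound the sum of the $a_{ij}$, and (R2) bounds the sum of the $a_{ji}$. So $b_j\le2G\le2\epsilon^2n_jD_j^2$. By (5),
$$|Y_j\ominus X_j|=\sum_{i\ne j}(m_{ij}+m_{ji})\le6.25\,b_j/D_j^2\le13\epsilon^2n_j .$$

Since $\sum_{x\in X_j}(x-c_j)=0$,
$$|Y_j|\,(\bar c_j-c_j)=\sum_{i\ne j}m_{ij}(\mathrm{ctr}(X_{ij})-c_j)-\sum_{i\ne j}m_{ji}(\mathrm{ctr}(X_{ji})-c_j).$$
By (5), we have $\|\mathrm{ctr}(X_{ij})-c_j\|\le3.5v_{ij}$, and also $m_{ij}v_{ij}\le2.5a_{ij}/D_j$ and $m_{ji}v_{ji}\le2.5a_{ji}/D_j$. The right side therefore has norm at most $8.75\,b_j/D_j$. As $|Y_j|\ge0.99n_j$,
$$\|\bar c_j-c_j\|\le\frac{9b_j}{n_jD_j}\le18\epsilon^2D_j,\qquad n_j\|\bar c_j-c_j\|^2\le162\,\epsilon^2b_j .$$

Giving each $X_{ij}$ its own center uses at most $k^2$ centers in all. Hence $\sum_jb_j=2\sum_{i\neq j}a_{ij}\le2(W-\Delta_{k^2}^2)$. Serving each $X_j$ from $\bar c_j$ now gives the cost bound. □

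### 4.3. A Nearly Linear Time Algorithm

Combining Lemmas 2.3, 4.3 and 4.4 gives our main result.

**THEOREM 4.5.** *Let $X_1,\dots,X_k$ be an $\epsilon$-resolved clustering of cost $W$, with $\epsilon\le10^{-5}$. From any seeds of cost at most $\rho\Delta_k^2$, Stages I and II take $O(k\log\rho n)$ rounds of $\tilde O(ndk^2)$ time each. With probability at least $1-1/n$, they return a clustering with $|Y_i\ominus X_i|\le13\epsilon^2|X_i|$ for every $i$, and centers of cost at most $W+324\epsilon^2(W-\Delta_{k^2}^2)$.*

*In particular, suppose $X$ has an $\epsilon$-elbow at $k$, or satisfies (1) for some $t$, with $\epsilon\le3\cdot10^{-6}$. Then each optimal cluster is recovered up to an $O(\epsilon^2)$ fraction of its size, and the cost is at most*
$$\Delta_k^2+O(\epsilon^2)(\Delta_k^2-\Delta_{k^2}^2)\ \le\ (1+O(\epsilon^2))\,\Delta_k^2 .$$

The seeds of Arthur and Vassilvitskii [2007] have expected cost $O(\log k)\Delta_k^2$. With them, Markov's inequality lets us take $\rho$ polynomial in $n$, and the total time is $\tilde O(ndk^3)$.

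**COROLLARY 4.6.** *A clustering is $\epsilon$-resolved, and so is recovered when $\epsilon\le10^{-5}$, in each of the following cases.*

*(i) $\epsilon^2n_iD_i^2\ge\min\{k\max_j\lambda_j,\ W\}$ for all $i$.*

*(ii) The clusters have equal sizes, each has variance at most $\sigma^2$ in every direction, and $D_i\ge\sqrt k\,\sigma/\epsilon$ for all $i$.*

*(iii) Cluster $i$ consists of $m\ge kd$ samples from a Gaussian with covariance at most $\sigma_i^2I$, and the means are at squared distance at least $C\epsilon^{-2}\big(\sum_i\sigma_i^2+\log k\cdot\max_i\sigma_i^2\big)$ from each other. Here $C$ is an absolute constant, and the conclusion holds with probability $1-O(k/m)$.*

PROOF. Both $k\max_j\lambda_j$ and $W$ satisfy (R1) and (R2). This gives (i), and (ii) is a special case.

For (iii), let $\mu_i$ be the mean of the $i$th Gaussian. By Gaussian concentration and a union bound, with probability $1-O(1/m)$ every nonempty $S\subseteq X_i$ satisfies
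$$\sqrt{|S|}\,\|\mathrm{ctr}(S)-\mu_i\|\le\sigma_i\Big(\sqrt d+2\sqrt{|S|\ln(em/|S|)}\Big).$$
Taking $S=X_i$ gives $\|c_i-\mu_i\|\le3\sigma_i$. The function $s\ln(em/s)$ is concave and increasing on $(0,m]$, so any $k$ disjoint subsets have total gain $O(\sigma_i^2(kd+m\log k))$. The standard bound on the norm of a Gaussian matrix gives $\lambda_i\le9m\sigma_i^2$ with probability at least $1-e^{-m/2}$. So we may take $G=O(m)\big(\sum_i\sigma_i^2+\log k\cdot\max_i\sigma_i^2\big)$. □

Since $\max_j\lambda_j\le\|Z\|^2$ and $W=\|Z\|_F^2$, part (i) contains the condition of Awasthi and Sheffet. Part (iii) allows a few components to be as wide as a $1/O(\sqrt{\log k})$ fraction of the separation.

## 5. THE ELBOW CONDITION

We first show that an elbow has the two properties that Ostrovsky et al. used to justify their condition: it determines the clustering, and it tolerates noise. Here the cost tolerance is additive, and the noise is limited only in spectral norm.

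**THEOREM 5.1.**

*(i) Let $X$ have an $\epsilon$-elbow at $k$, with $\epsilon\le3\cdot10^{-6}$, and let $X_1,\dots,X_k$ be optimal. Any $k$ centers of cost at most $\Delta_k^2+(\Delta_{k-1}^2-\Delta_k^2)/200$ have, after re-indexing, Voronoi sets with $|Y_i\ominus X_i|=O(\epsilon^2)|X_i|$ for all $i$.*

*(ii) Let $X$ be $\epsilon$-separated, with $\epsilon\le1/100$, and let $K=k+L$. Perturb its points by the rows of any matrix $N$ with $\|N\|^2\le\epsilon^2\Delta_{k-1}^2(X)/K$. The resulting set $X'$ has a $3\epsilon$-elbow at $k$.*

PROOF. (i) By Lemma 2.3, the results of Section 3 apply. The map $\pi$ is injective on settled clusters, so exactly $|U|$ centers are not of the form $\hat c_{\pi(i)}$ with $i$ settled. Replace them by the points $c_i$, $i\in U$. Serve each displaced cluster from its own centroid. If a point of a settled cluster $i$ has lost its center, serve it from $\hat c_{\pi(i)}$.

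By (3) and Lemmas 3.2 and 3.3, the cost falls by at least $(1-17\cdot10^{-4})\Phi$. It cannot fall below $\Delta_k^2$, so $\Phi\le(\Delta_{k-1}^2-\Delta_k^2)/100$. By (2), the displaced clusters also have $d_i\le D_i/10$. Now apply Lemma 4.4.

(ii) Scale so that $\Delta_{k-1}^2(X)=1$, and let $A$ be the data matrix. Identify a partition with the $n\times n$ projection $\Pi$ that averages within its parts. Its cost on $X$ is $f^2$, where $f=\|(I-\Pi)A\|_F$. Let $\Pi^*$ be an optimal $k$-partition of $X$, and put $F=\|N\|_F^2+2\langle(I-\Pi^*)A,N\rangle$. The cost of $\Pi$ on $X'$ is
$$F+f^2+2\langle(\Pi^*-\Pi)A,N\rangle-\|\Pi N\|_F^2 .$$
Taking $\Pi=\Pi^*$ gives $\Delta_k^2(X')\le F+\epsilon^2$.

Suppose $\Pi$ has at most $K$ parts. Then $\|\Pi N\|_F^2\le\epsilon^2$. The matrix $(\Pi^*-\Pi)A$ has rank at most $2K$ and Frobenius norm at most $f+\epsilon$. Its inner product with $N$ is therefore at most $\sqrt2\,\epsilon(f+\epsilon)$ in absolute value. So the cost of $\Pi$ on $X'$ is at least $F+f^2-3\epsilon f-4\epsilon^2$.

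Minimizing over $f\ge0$ gives $\Delta_K^2(X')\ge F-6.25\epsilon^2$. Minimizing over $f\ge1$ gives $\Delta_{k-1}^2(X')\ge F+1-3\epsilon-4\epsilon^2$. Hence
$$\Delta_k^2(X')-\Delta_K^2(X')\le7.25\epsilon^2\quad\text{and}\quad\Delta_{k-1}^2(X')-\Delta_k^2(X')\ge0.96. \qquad\square$$

Part (ii) gives simple instances outside the earlier separation conditions. Put $m$ points at each of the unit vectors $e_1,\dots,e_k$. Move half of the first group by $\epsilon e_0$ and the other half by $-\epsilon e_0$. Then $\Delta_k^2\le\epsilon^2m$. Also $\Delta_{k-1}^2\ge m$, because the data matrix has $k$ singular values of at least $\sqrt m$.

Now give every point a new coordinate of its own, with value $\eta=\epsilon\sqrt{m/K}$. The result has a $3\epsilon$-elbow. The new coordinates add $(n-j)\eta^2$ to the cost of every partition into $j$ parts. So for fixed $k$ and $\epsilon$, the ratio $\Delta_{k-1}^2/\Delta_k^2$ is $1+O(\log n/n)$. The centroids stay about $\sqrt2$ apart, while the distance from every data point to every centroid tends to infinity. Since $\lambda_1\ge\epsilon^2m$, the conditions of Awasthi and Sheffet [2012] and Diakonikolas et al. [2023] would require a separation of order $\epsilon\sqrt k$.

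We next show that the factor $\lceil L/t\rceil$ in (1) cannot be reduced by more than polylogarithmic factors. Say that an algorithm *recovers* an instance if it outputs a clustering with $|Y_i\ominus X_i|\le|X_i|/10$ for all $i$, for some optimal clustering $X_1,\dots,X_k$.

**THEOREM 5.2.** *Fix $\delta>0$. Suppose a randomized polynomial-time algorithm recovers, with probability at least $2/3$, every instance with $n\le k^3$ that satisfies*
$$\frac kt\,(\Delta_k^2-\Delta_{k+t}^2)\ \le\ g(n)\,(\Delta_{k-1}^2-\Delta_k^2)\qquad\text{for all }t\ge1.\tag{6}$$
*If $g(n)=n^\delta$, then $NP=RP$. If $g(n)=(\log_2n)^{1+\delta}$, then the randomized exponential time hypothesis is false.*

PROOF. Minimum vertex cover is NP-hard on graphs with $\nu$ vertices and $O(\nu)$ edges. Under the hypothesis, it has no $2^{o(\nu)}$-time algorithm on such graphs [Impagliazzo et al. 2001]. Subdividing every edge twice makes a graph triangle-free and raises its cover number by exactly its number of edges [Poljak 1974]. So both statements hold for triangle-free graphs.

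Let $H$ be such a graph, with cover number $\kappa$. Let $b$ be the least integer with $b\ge\max\{10,|E(H)|\}$ and $g(b)\ge3\nu$. Then $b$ is polynomial in $\nu$ for the first choice of $g$, and $2^{o(\nu)}$ for the second. Form $H'$ by replacing each vertex with $b$ copies and each edge with a complete bipartite graph. This graph is also triangle-free. Let
$$X=\{e_u+e_v:uv\in E(H')\},\qquad k=b\kappa .$$
Then $b\le n=b^2|E(H)|\le k^3$, and $H'$ has a vertex cover of size $k$.

*Any set $Q$ of at most $k-1$ vertices misses at least $b$ edges of $H'$.* Choose one copy of each vertex of $H$, independently and uniformly. The chosen vertices span a copy of $H$. So the number of them in $Q$, plus the number of spanned edges that $Q$ misses, is at least $\kappa$. The first number has expectation at most $\kappa-1/b$, so the second has expectation at least $1/b$. Each edge of $H'$ is spanned with probability $1/b^2$, which proves the claim.

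*A set of $m\ge1$ edges with maximum degree $M$ has 1-means cost at least $m-1+(m-M)/3$.* Adjacent edges are at squared distance 2, and disjoint edges at squared distance 4. So the cost is $m-1+2p/m$, where $p$ counts the disjoint pairs. Each edge is disjoint from at least $m+1-2M$ others, which settles the cases $M=1$ and $M\le m/3$. Otherwise, consider a vertex of degree $M$. Each of the $m-M$ edges avoiding it meets at most one of its edges, since there are no triangles. Hence $2p\ge2(m-M)(M-1)\ge(m-M)m/3$.

A star with $m$ edges costs exactly $m-1$. The two claims therefore give
$$\Delta_k^2=n-k,\qquad\Delta_{k+t}^2\ge n-k-t,\qquad\Delta_{k-1}^2\ge n-k+1+b/3 .$$
For the last bound, let $Q$ contain a vertex of maximum degree from each part. The left side of (6) is thus at most $k=b\kappa\le g(n)\,b/3$, and (6) holds.

Every optimal clustering consists of $k$ stars, whose hubs cover $H'$. By the first claim, each star has at least $b$ edges. In a recovered clustering, each hub is therefore the vertex of largest degree in the corresponding part. So we obtain a cover of $H'$ of size $b\kappa$. The vertices of $H$ all of whose copies lie in this cover form a cover of $H$ of size at most $\kappa$.

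We do not know $\kappa$ in advance. We try each value up to $\nu$, cut off runs that exceed the polynomial time bound, and keep the smallest valid cover found. □

These instances satisfy $\Delta_k^2-\Delta_{k+t}^2\le\epsilon^2(\Delta_{k-1}^2-\Delta_k^2)$ for every $t\le\epsilon^2k/g(n)$. So, for any constant $\epsilon$, the window $L$ in the definition of an elbow cannot be shortened to $k/\log^{1+\delta}n$, unless the hypothesis fails.

## 6. CONCLUSIONS AND DISCUSSION

The optimal $k$-means clustering can be recovered efficiently whenever the cost curve bends sharply at $k$, however high it lies. Up to logarithmic factors, the slope must fall by a factor of $k$. When it does, the seeds affect only the number of rounds, and only logarithmically.

Three questions remain. The first is to close the gap between the windows $k/\log^{1+\delta}n$ and $k\log n$. Our logarithm enters only in Lemma 2.3, where we pass from the centroids of subsets to variances. The second is quantitative: our constant $\epsilon$ is very small, and our running time is cubic in $k$. Relocating many centers in one round might reduce the latter. The third concerns how much of the work Lloyd steps can do unaided. Here they supply the final accuracy, while probes and swaps move centers between clusters. It would be interesting to know whether some random seeding with extra centers, followed only by Lloyd steps and greedy deletion, succeeds at every sharp elbow.
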